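# A Time–Space Tradeoff for Covariance Sketching in the Algebraic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariance sketching algorithm reads the rows of $A\in\mathbb R^{n\times d}$ and returns $B$ with $\|A^TA-B^TB\|_2\le\alpha\|A-[A]_k\|_F^2$. Huang (2019) bounded its running time from below by that of one matrix product with inner dimension $n$. That bound ignores the space constraint, and on long dense streams it is nearly linear. We prove a lower bound that depends on the space. It applies to randomized algebraic algorithms on real inputs whose length does not grow with the precision.

Suppose $d\ge2k$, the algorithm has $S$ registers, $b=\lceil S/d\rceil$ and $n\ge64b$. Then it needs $\Omega(\frac nb\underline R(k,b,d))$ multiplications, where $\underline R(k,b,d)$ is the border rank of the $k\times b$ by $b\times d$ product. For $\alpha\ge1/k$ and $S$ above a constant multiple of $dk$, this is attained up to a constant factor if an arbitrarily small extra error is allowed. In this range, for polynomially related parameters, we also obtain the exact exponent of the time per row. In particular, when $d=\Theta(k)$, space $O(dk)$ is compatible with almost linear time if and only if $\omega=2$. For rows with at most $s$ nonzero entries, $s\ge2k$, our upper and lower bounds on multiplications agree up to a factor $O(\log 2k)$.

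**Keywords:** Matrix Sketching, Frequent Directions, Time–Space Tradeoffs, Border Rank

## 1. Introduction

Streaming algorithms in linear algebra usually work in batches. They collect rows until the memory is full and then absorb them with a few matrix products. Frequent Directions (FD) of Liberty (2013) and its faster variants have this form.

With fast matrix multiplication, the batch size matters, since the best known cost per entry decreases as the batch grows. An algorithm with optimal space can hold only small batches. However, nothing forces it to work in batches. It might keep an encoded form of its sketch, postpone part of the work, or share multiplications between distant rows. We therefore ask:

- *On a long stream, can a sketching algorithm spend less time per row than the best matrix product that fits in its memory?*

In the algebraic model we show that it cannot, up to a constant factor for dense rows and a logarithmic factor for sparse rows.

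### 1.1. Problem Definitions

Let $[A]_k$ be a best approximation of $A$ of rank at most $k$. Throughout, $k\ge1$ and $\alpha>0$.

**Definition 1 (Covariance Sketch)** *A matrix $B$ is an $(\alpha,k)$-cov-sketch of $A$ with tolerance $\eta$ if*
$$\|A^TA-B^TB\|_2\le\alpha\|A-[A]_k\|_F^2+\eta\|A\|_F^2. \tag{1}$$

The usual definition has $\eta=0$. Allowing an arbitrarily small tolerance only strengthens a lower bound. Our lower bounds also place no limit on the number of rows of $B$.

**Definition 2 (Program)** *Fix $n$ and $d$. A $p$-pass program with $S$ registers is a finite rooted tree of instructions. Every root-to-leaf path consists of $pn$ steps, one for each arrival of a row. The values available in a step are the entries of the current row, the values carried over from the previous step, and the values created in the step. There are three instructions.*

- *Branch on a semialgebraic condition on available values. This is free.*
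- *Solve: create a list of values $y$, which is a semialgebraic function of a list $u$ of available values. The instruction specifies a polynomial map $\Phi$ such that, whenever it is executed, $\Phi(u,y)=0$ and $\partial\Phi/\partial y$ has full column rank at $(u,y)$. Its cost is the number of multiplications in a division-free straight-line program for $\Phi$, where affine combinations with constant coefficients are free.*
- *End the step, carrying over at most $S$ available values. This is free.*

*The output at a leaf is a semialgebraic function of the values carried out of the last step, and is free. Instructions and outputs may depend semialgebraically on finitely many real parameters, which count as constants.*

Thus affine combinations cost nothing. A product, a quotient or a positive square root costs one, using the equations $y=u_1u_2$, $yu_2=u_1$ and $y^2=u_1$. An exact SVD costs as much as a constant number of matrix products (Appendix A.2). Discrete information is remembered by the position in the tree and occupies no registers.

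**Definition 3 (Algebraic Algorithm)** *An algebraic $(\alpha,k)$-sketching algorithm for $s$-sparse rows is a distribution over programs, together with a choice of each program's parameters for every $\eta>0$. For every $\eta>0$ and every real $A$ with at most $s$ nonzero entries per row, (1) must hold with probability at least $1/2$. The cost of the algorithm is the supremum over $A$ and $\eta$ of the expected cost of the executed path.*

Dense rows are the case $s=d$. The definition covers every real-RAM algorithm, without rounding to integers, that is correct on real inputs and whose running time is bounded in terms of $n,d,k,\alpha$. The cost of such an algorithm is at most its running time. It also covers FD with exact SVD. It does not cover algorithms whose number of instructions grows with $1/\eta$ or with the magnitudes of the entries.

Real inputs are essential when arithmetic has unit cost. If the entries $a_{ij}$ are bounded integers and $N$ is large, the single number $\sum_i(\sum_ja_{ij}N^j)(\sum_ja_{ij}N^{dj})$ determines all of $A^TA$.

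### 1.2. Previous Results

Put $\ell=k+\lceil1/\alpha\rceil$. FD uses $O(d\ell)$ space and $O(nd\ell)$ time, and its space is optimal up to the word size (Liberty, 2013; Woodruff, 2014; Ghashami et al., 2016b). Ghashami et al. (2016a) adapted it to sparse inputs. Huang (2019) reduced the leading term of the time to $O(\mathsf{nnz}(A)k)$ in the same space, and asked whether $O(\mathsf{nnz}(A)+(n+d)\,\mathrm{poly}(k/\alpha))$ is possible.

The closest earlier result is Huang's pair of reductions between sketching and matrix multiplication. Both assume that running times are additive in the number of nonzero entries. Theorem 17 of that paper builds a sketch from products of memory-sized blocks. Theorem 18, following Musco and Woodruff (2017), recovers from a sketch one product involving all $n$ rows.

The two directions thus concern products of different sizes. When $d$ is polynomial in $k$ and $n$ is a sufficiently large polynomial in $k$, the long product takes only $O(ndk^\varepsilon)$ operations (Lotti and Romani, 1983). So this reduction cannot show a polynomial overhead per entry on long dense streams, whatever the value of the matrix multiplication exponent $\omega$. On short streams, the time it accounts for can be absorbed by the additive term $d\,\mathrm{poly}(k)$.

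Size also matters for the known sparse algorithms. Alman and Vassilevska Williams (2026) compute large prescribed sets of entries of a thin product polynomially faster than by separate inner products. That problem is a transpose of sparse-times-dense multiplication.

### 1.3. Our Contributions

We show that the size of the relevant product is set by the memory. No additivity assumption is needed. All the lower bounds concern the algorithms of Definition 3 and assume $d\ge2k$.

1. For dense rows, one pass with $S$ registers costs $\Omega(\underline R(k,b,d)/b)$ per row, where $b=\lceil S/d\rceil$ (Theorem 8). This holds for every $n\ge64b$, so an additive term independent of $n$ cannot absorb it. With $p$ passes, $S$ is replaced by $pS$.

2. For $s$-sparse rows with $s\ge2k$, the analogous bound holds for sparse-times-dense products with $\lceil S/s\rceil$ rows, up to a factor $O(\log2k)$ (Theorem 14).

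3. When $\alpha\ge1/k$ and $S$ exceeds a constant multiple of $dk$, a buffered Nyström sketch matches the one-pass bounds up to these factors (Corollary 17). For dense rows and polynomially related parameters, it also matches the exponent when all operations and all scratch space are counted (Theorem 18). This algorithm is assembled from standard parts; the lower bounds are the new contribution.

| | Registers | Time per row |
|---|---|---|
| FD; FFDdense (Huang, 2019) | $O(dk)$ | $O(dk)$ |
| Lower bound from one long product | any | no stronger than $dk^{o(1)}$ |
| Lower bound (**new**) | $O(dk^\gamma)$ | $\Omega(k^{\omega(1,\gamma,\delta)-\gamma})$ |
| Buffered Nyström sketch | $O(dk^\gamma)$ | $O(k^{\omega(1,\gamma,\delta)-\gamma+\varepsilon})$ |

Table 1: Long dense streams in the algebraic model, with constant $\alpha$, $2k\le d=\Theta(k^\delta)$ and fixed $\gamma,\delta\ge1$. Here $\omega(1,\gamma,\delta)$ is the rectangular matrix multiplication exponent.

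The bounds are expressed through border rank, for which no superlinear lower bound is known here. They therefore do not answer Huang's question unconditionally. They show that a positive answer in this model would give border rank $O(kd)$ for the $k\times k$ by $k\times d$ product with $d=\mathrm{poly}(k)$ (Corollary 19).

### 1.4. Other Related Work

Classical time–space tradeoffs for matrix products (Abrahamson, 1991) concern space below the output size. Ours concerns space above it. Larsen et al. (2015) proved update time lower bounds for nonadaptive turnstile algorithms, and Yin et al. (2026) gave fast sketches for several other streaming settings.

We borrow several ideas. Passing from a computation to its second-order Taylor terms is due to Strassen (1973). Bürgisser (2004) related the approximate complexity of a function to that of equations for its graph. Abelson (1980) used derivatives to count real-valued messages, and Hong and Kung (1981) cut computations into memory-sized segments. Products with a partially filled factor were studied by Schönhage (1981). Degenerating a subspace to a staircase pattern comes from the border substitution method of Landsberg and Michałek (2018). The Nyström sketch and the shift that stabilizes it are described by Tropp et al. (2017).

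### 1.5. Matrix Preliminaries and Notations

The *rank* of a real bilinear map is the least $r$ such that all its coordinates lie in the span of $r$ products $f_i(x)g_i(y)$ of linear forms. Its *border rank* is the least $r$ such that it is a limit of maps of rank at most $r$.

For a subspace $K\subseteq\mathbb R^{b\times d}$, let $\rho(K)$ be the border rank of
$$\mu_K:K\times\mathbb R^{b\times k}\to\mathbb R^{d\times k},\qquad(M,C)\mapsto M^TC.$$
A *pattern* is a set of cells $E\subseteq[b]\times[d]$. We write $\mathbb R^E$ for the matrices supported on $E$, and $\rho(E)=\rho(\mathbb R^E)$.

Let $\underline R_s(k,b,d)$ be the maximum of $\rho(E)$ over patterns with at most $s$ cells per row. Define $R_s(k,b,d)$ in the same way using rank. We omit the subscript when $s=d$. Finally, $\omega(1,\gamma,\delta)$ is the infimum of all $t$ with $R(k,\lceil k^\gamma\rceil,\lceil k^\delta\rceil)=O(k^t)$, and $\omega=\omega(1,1,1)$.

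### 1.6. Tools

**Border rank.**

**Lemma 4** *On patterns, $\rho$ is monotone and subadditive, and $|E|\le\rho(E)\le k|E|$. The quantities $R_s(k,b,d)$ and $\underline R_s(k,b,d)$ are monotone in all four parameters, and doubling one parameter at most doubles them.*

**Proof** Monotonicity follows by setting variables to zero. Subadditivity and the doubling bound follow by splitting the pattern or the columns of $C$. The naive product gives $\rho(E)\le k|E|$. The linear map $M\mapsto\mu_{\mathbb R^E}(M,\cdot)$ is injective, and stays so under small perturbations. For a bilinear map of rank $r$, this linear map factors through $\mathbb R^r$. Hence $\rho(E)\ge|E|$. ■

**Theorem 5 (Bini, 1980; Lotti and Romani, 1983)** *Fix $\delta\ge1$. For $\gamma\ge1$,*
$$\underline R(k,\lceil k^\gamma\rceil,\lceil k^\delta\rceil)\ge k^{\omega(1,\gamma,\delta)}.$$
*The function $g(\gamma)=\omega(1,\gamma,\delta)-\gamma-\delta$ is nonnegative and convex, and tends to zero as $\gamma\to\infty$.*

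See Bürgisser et al. (1997) for background. The limit is usually stated for $\delta=1$. The general case follows from $\omega(1,\gamma,\delta)\le\delta\,\omega(1,\gamma/\delta,1)$.

**Semialgebraic functions.**

**Theorem 6 (see Bochnak et al., 1998)** *Sets defined by first-order formulas over the real field are semialgebraic. A semialgebraic map on $X\subseteq\mathbb R^N$ is $C^2$, with Jacobian of locally constant rank, on an open subset of $\mathbb R^N$ contained in $X$ whose complement in $X$ has measure zero. In a semialgebraic family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.*

**Random projection.**

**Theorem 7 (special case of Halko et al., 2011, Theorem 10.6)** *Let $m\ge2$ and $2m\le\min(n,d)$. Let $\Omega\in\mathbb R^{d\times2m}$ be standard Gaussian, and let $P$ project onto the column space of $A\Omega$. Then*
$$\mathsf E\|(I-P)A\|_2\le2.5\,\sigma_{m+1}(A)+4\|A-[A]_m\|_F/\sqrt m.$$

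## 2. Lower Bound for Dense Matrices

**Theorem 8** *Let $d\ge2k$, $b=\lceil pS/d\rceil$ and $n\ge64b$. For every $\alpha>0$, a $p$-pass algebraic $(\alpha,k)$-sketching algorithm for dense rows with $S$ registers has cost at least*
$$\frac{n}{4096\,b}\,\underline R(k,b,d).$$

**Overview of the proof.** As in Huang's reduction, a sketch of $[M,wC]$ approximates $M^TC$ when $w$ is large. Cut the stream into blocks, so that $M^TC=\sum_iM_i^TC_i$, and choose a block on which the algorithm does little work. The algorithm never outputs the product for that block, and may go on working on it long afterwards.

We isolate this product by differentiating the final output once in $M_i$ and once in $C_i$. At most $pS$ values leave the block. So there is a subspace $K$ of codimension at most $pS$ along which changes of $M_i$ are invisible outside the block, to first order. On $K$, multiplications performed outside the block add no new products to the mixed derivative. This bounds $\rho(K)$ by the work inside the block. We then use the symmetries of matrix multiplication to turn $K$ into a full rectangle.

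The first part of the argument works for every pattern, and Section 3 will use it again. Put $d'=d-k$.

**Lemma 9 (One Block)** *Suppose a $p$-pass algebraic $(\alpha,k)$-sketching algorithm for $s$-sparse rows has $S$ registers and cost $T$. Let $h\le n$, and let $H\subseteq[h]\times[d']$ have at most $s-k$ cells per row. Then some subspace $K\subseteq\mathbb R^H$ of codimension at most $pS$ satisfies $\rho(K)\le16hT/n$.*

### 2.1. Proof of Lemma 9

**The inputs.** Let $q=\lfloor n/h\rfloor\ge n/(2h)$. Let $x=(M_1,C_1,\dots,M_q,C_q)$, where $M_i\in\mathbb R^H$ and $C_i\in\mathbb R^{h\times k}$. We let $x$ range over the open unit cube in these coordinates. Stack the blocks to form $M$ and $C$. For a positive integer $w$, let $A(x,w)=[M,wC]$, padded with zero rows to length $n$. Run the algorithm with tolerance $\eta=w^{-2}$.

We have $\|A-[A]_k\|_F^2\le\|M\|_F^2\le nd$ and $\eta\|A\|_F^2\le nd$. Let $Y$ be the upper right $d'\times k$ block of $B^TB$, divided by $w$. Whenever (1) holds,
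$$\max_{j,l}\big|(Y-M^TC)_{jl}\big|\le(\alpha+1)nd/w. \tag{2}$$

**Fixing a path.** For a program $\pi$, let $v_w(\pi)$ be the volume of the set of $x$ on which it satisfies (2) at cost at most $4T$. By Markov's inequality and Fubini's theorem, $\mathsf E_\pi v_w(\pi)\ge1/4$ for every $w$. Since $v_w\le1$, Fatou's lemma gives $\mathsf E_\pi\limsup_wv_w(\pi)\ge1/4$.

Fix a program for which this upper limit is positive. It has finitely many leaves. Hence there are a path of cost at most $4T$, a number $v>0$, and infinitely many $w$ such that
$$X_w=\{x:A(x,w)\text{ follows this path and (2) holds}\}$$
has volume at least $v$. From now on we consider only this path and these $w$.

Choose a block $i$ whose steps, over all passes, have total cost
$$c\le4T/q\le8hT/n.$$

**Choosing a point.** A uniformly small function can have large derivatives. For a semialgebraic family this happens only on a small set. The next lemma is proved in Appendix A.1.

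**Lemma 10** *Let $e(x,z)$ be a vector-valued semialgebraic function. Let $z_1,z_2,\dots$ be such that the domain of $e(\cdot,z_j)$ is a subset of the unit cube of volume at least $v>0$, and $\sup_x\|e(x,z_j)\|\to0$. For every $\nu>0$ and all large $j$, there is a set of points $x$ of positive volume at which all second partial derivatives of $e(\cdot,z_j)$ exist and are at most $\nu$ in absolute value.*

Apply it to $e=Y-M^TC$ on $X_w$, where $z$ consists of $w$ and the parameters of the program.

For fixed $w$, the output $Y$ and all values on the path are semialgebraic functions of $x$. Call $x\in X_w$ *regular* if it has a neighborhood in $X_w$ on which all these functions are $C^2$ and the list $\xi$ of values carried out of the last step has a Jacobian of constant rank. By Theorem 6, almost every point of $X_w$ is regular. Thus for every $\nu>0$ we can choose $w$ and a regular point where all second partial derivatives of $Y-M^TC$ are at most $\nu$ in absolute value.

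**Differentiating the computation.** At a regular point, let $D_1f$ and $D_2f$ be the derivatives of a function $f$ with respect to $M_i$ and $C_i$. They are linear forms on $\mathbb R^H$ and $\mathbb R^{h\times k}$. Let $D_{12}f$ be the mixed derivative, which is a bilinear form.

**Lemma 11** *At every regular point there is a subspace $K\subseteq\mathbb R^H$ of codimension at most $pS$ such that $D_{12}Y$, restricted to $K\times\mathbb R^{h\times k}$, has rank at most $2c$.*

**Proof** In each pass, at most $S$ values are carried out of the last step of block $i$. Let $K$ be the common kernel of their derivatives $D_1$.

We first claim that $D_1f$ vanishes on $K$ for every value $f$ available in a step outside block $i$. We use induction along the path. The input entries of such a step do not depend on $M_i$. A carried value comes either from another outside step or from the end of block $i$, where the definition of $K$ applies. For a Solve instruction, differentiating $\Phi(u,y)=0$ gives
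$$\Phi_uD_1u+\Phi_yD_1y=0.$$
As $\Phi_y$ has full column rank, the forms $D_1y$ are linear combinations of the forms $D_1u$. The claim follows. Together with the definition of $K$, it shows that $D_1\xi$ vanishes on $K$.

Next consider mixed derivatives. They are zero for input entries. For a Solve instruction of cost $t$, write $z=(u,y)$ and differentiate again:
$$\Phi_uD_{12}u+\Phi_yD_{12}y+\Phi''[D_1z,D_2z]=0. \tag{3}$$
Here $\Phi''$ is the Hessian of $\Phi$. The product rule reads
$$(fg)''[a,a']=f\,g''[a,a']+g\,f''[a,a']+df(a)\,dg(a')+dg(a)\,df(a').$$
Apply it along the straight-line program for $\Phi$. It shows that all coordinates of $\Phi''[a,a']$ lie in the span of $2t$ products of a linear form in $a$ and a linear form in $a'$.

By (3), the forms $D_{12}y$ therefore lie in the span of the forms $D_{12}u$ and $2t$ new products. Each new product has a factor that is a linear combination of the forms $D_1z$. If the instruction is outside block $i$, that factor vanishes on $K$. Consequently, on $K\times\mathbb R^{h\times k}$, the mixed derivatives of all values lie in the span of at most $2c$ products.

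It remains to treat the output function, which need not be differentiable as a function of $\xi$. Choose a maximal sublist $\xi'$ of $\xi$ with independent differentials, and extend it to local $C^2$ coordinates for $x$. Since the Jacobian of $\xi$ has constant rank, $\xi$ locally depends only on $\xi'$. The output $Y$ is determined by $\xi$ and is $C^2$ in $x$. So locally $Y=\psi(\xi')$ for a $C^2$ map $\psi$, and
$$D_{12}Y=\psi'D_{12}\xi'+\psi''[D_1\xi',D_2\xi'].$$
The last term vanishes on $K$, and the first lies in the span found above. ■

**Taking the limit.** The mixed derivative of $M^TC$ with respect to block $i$ is $\mu_{\mathbb R^H}$. Letting $\nu\to0$, we obtain bilinear maps $\beta_j\to\mu_{\mathbb R^H}$ and subspaces $K_j$ of codimension at most $pS$ on which $\beta_j$ has rank at most $2c$.

Pass to a subsequence along which the orthogonal projections $\Pi_j$ onto $K_j$ converge. The limit is the projection onto a subspace $K$ of codimension at most $pS$. The maps $\beta_j(\Pi_j\cdot,\cdot)$ have rank at most $2c$, and their restrictions to $K$ converge to $\mu_K$. Hence $\rho(K)\le2c\le16hT/n$, which proves Lemma 9. ■

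### 2.2. Proof of Theorem 8

We need two properties of $\rho$. First, $\rho(PKQ)=\rho(K)$ for invertible matrices $P$ and $Q$, because
$$(PMQ)^TC=Q^TM^T(P^TC).$$
Second, if subspaces $K_j$ converge to $K$ and $\rho(K_j)\le r$, then $\rho(K)\le r$. This follows by composing with projections as above, since the maps of border rank at most $r$ form a closed set.

**Lemma 12** *For every subspace $K\subseteq\mathbb R^H$, there is a pattern $F\subseteq H$ with $|F|=\dim K$ and $\rho(F)\le\rho(K)$.*

**Proof** Give cell $(i,j)$ the weight $id'+j$. These weights are distinct. By Gaussian elimination, $K$ has a basis whose members have distinct heaviest nonzero cells. Let $F$ consist of those cells.

Scale row $i$ by $t^{id'}$ and column $j$ by $t^j$. As $t\to\infty$, each scaled basis matrix, suitably normalized, tends to the unit matrix at its heaviest cell. So the scaled subspaces tend to $\mathbb R^F$. ■

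Call $F$ a *staircase* if $(i,j)\in F$ implies $[i]\times[j]\subseteq F$.

**Lemma 13** *For every $F\subseteq[h]\times[d']$, there is a staircase $F'\subseteq[h]\times[d']$ with $|F'|=|F|$ and $\rho(F')\le\rho(F)$.*

**Proof** For $i<i'$, apply to $\mathbb R^F$ the operation that adds $t$ times row $i'$ to row $i$, and let $t\to\infty$. The limit is again a coordinate subspace. Its pattern is obtained by moving each cell $(i',j)\in F$ to $(i,j)$ whenever the latter is vacant. This preserves the size and does not increase $\rho$. The same holds for columns.

Every nontrivial move decreases $\sum_{(i,j)\in F}(i+j)$. When no move is possible, the pattern is a staircase. ■

Now let the algorithm have cost $T$. Apply Lemma 9 with $s=d$, $h=64b$ and $H=[h]\times[d']$. Since $d\le2d'$, we have $pS\le bd\le hd'/32$. Lemmas 12 and 13 give a staircase $F$ that misses at most $hd'/32$ cells and satisfies $\rho(F)\le1024\,bT/n$.

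The cell $(h/2,\lceil d'/2\rceil)$ belongs to $F$, since otherwise at least $hd'/4$ cells would be missing. So $F$ contains a $32b\times\lceil d'/2\rceil$ rectangle. As $d\le4\lceil d'/2\rceil$, Lemma 4 gives
$$\underline R(k,b,d)\le4\,\underline R(k,32b,\lceil d'/2\rceil)\le4096\,bT/n.$$
This proves Theorem 8. ■

## 3. Lower Bound for Sparse Matrices

**Theorem 14** *Let $2k\le s\le d$, $b=\lceil pS/s\rceil$ and $n\ge64b$. For every $\alpha>0$, a $p$-pass algebraic $(\alpha,k)$-sketching algorithm for $s$-sparse rows with $S$ registers has cost*
$$\Omega\!\left(\frac nb\cdot\frac{\underline R_s(k,b,d)}{\log2k}\right).$$

### 3.1. Overview of the Proof

Lemmas 9 and 12 bound the border rank of a pattern after $pS$ of its cells are deleted. In a sparse pattern, the deleted cells might account for most of the border rank. We therefore fill a block with disjoint pieces, each a permuted copy of at least half of the pattern. Half of some piece survives the deletion. This handles a quarter of the pattern, and we repeat on the remainder.

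### 3.2. Proof of Theorem 14

Put $s'=s-k$ and $h=64b$, and recall that $d'=d-k$.

**Lemma 15** *Let $E\subseteq[h]\times[d']$ be nonempty, with at most $\lceil s'/2\rceil$ cells per row. There is a pattern $H\subseteq[h]\times[d']$ with at most $s'$ cells per row and $|H|\ge hs'/16$ that is a disjoint union of pieces of the following form. Each piece is obtained by permuting the rows and columns of a subset of $E$ of size at least $|E|/2$.*

**Proof** Start with $H$ empty, and repeat the following while $|H|<hs'/16$. Call a row *crowded* if it has more than $s'/2$ cells of $H$. Fewer than $h/8$ rows are crowded.

Permute the rows and columns of $E$ independently and uniformly. A given cell lands in a crowded row with probability less than $1/8$. It lands in $H$ with probability less than $s'/(16d')\le1/16$. So for some permutations, at least half of the cells do neither. Add those cells to $H$ as a new piece. Every row still has at most $\lfloor s'/2\rfloor+\lceil s'/2\rceil=s'$ cells. Each piece is nonempty, so the process ends. ■

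Let the algorithm have cost $T$, and put $\tau=16hT/n$. Take $E$ and $H$ as in Lemma 15. Since $s'\ge s/2$,
$$|H|\ge4bs'\ge2bs\ge2pS.$$
Lemmas 9 and 12 give $F\subseteq H$ with $|F|\ge|H|/2$ and $\rho(F)\le\tau$. The set $F$ contains at least half of some piece. Undoing the permutations, we find a subset of $E$ with at least $|E|/4$ cells and border rank at most $\tau$.

Remove this subset and apply the same argument to what remains of $E$. After at most $J=\lceil\log_{4/3}2k\rceil$ rounds, at most $|E|/(2k)$ cells are left. By Lemma 4,
$$\rho(E)\le J\tau+|E|/2\le J\tau+\rho(E)/2,$$
so $\rho(E)\le2J\tau$. Finally, $d\le2d'$ and $s\le4\lceil s'/2\rceil$. Hence
$$\underline R_s(k,b,d)\le8\,\underline R_{\lceil s'/2\rceil}(k,h,d')\le16J\tau=O\!\left(\frac{bT\log2k}{n}\right).$$
This proves Theorem 14. ■

## 4. Sketching Is Equivalent to Memory-Sized Matrix Multiplication

### 4.1. A Matching Algorithm

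**Theorem 16** *There is an absolute constant $c_0$ with the following property. Let $\ell=k+\lceil1/\alpha\rceil$, $s\le d$, $S\ge c_0d\ell$ and $b=\lceil S/s\rceil$. There is a one-pass algebraic $(\alpha,k)$-sketching algorithm for $s$-sparse rows with $S$ registers and cost $O(\lceil n/b\rceil\,\underline R_s(\ell,b,d))$. It outputs $O(\ell)$ rows and succeeds with probability at least $0.9$. With $R_s$ in place of $\underline R_s$, it achieves tolerance zero.*

**Proof** Let $m=6400\ell$ and draw a standard Gaussian $\Omega\in\mathbb R^{d\times2m}$. If $2m>d$, take $\Omega=I_d$ instead. We maintain $Z=A^TA\Omega$, and first describe the version with tolerance zero.

*Correctness.* Choose a maximal nonsingular principal submatrix $LL^T$ of $\Omega^TZ$, with index set $J$. Output $B=L^{-1}Z_J^T$, where $Z_J$ consists of the columns indexed by $J$. Then $B^TB=A^TPA$, where $P$ projects onto the column space of $A\Omega$. The error is $\|(I-P)A\|_2^2$, which is zero if $\Omega=I_d$.

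Otherwise put $\Delta=\|A-[A]_k\|_F^2$. Since $m\ge2k$, we have $\sigma_{m+1}(A)^2\le2\Delta/m$. Theorem 7, after padding $A$ with zero rows if necessary, gives $\mathsf E\|(I-P)A\|_2\le8\sqrt{\Delta/m}$. By Markov's inequality, the error is at most $6400\Delta/m\le\alpha\Delta$ with probability at least $0.9$.

*Space and cost.* Use half of the registers to collect blocks of $\lfloor S/(2s)\rfloor=\Theta(b)$ rows. The other half suffices for $Z$. Branching identifies the pattern of each block $M$. The product $C=M\Omega$ is free, and adding $M^TC$ to $Z$ costs at most $R_s(2m,b,d)=O(R_s(\ell,b,d))$.

*Border rank.* For each of the finitely many patterns, replace the product by an approximating bilinear map of rank at most $\underline R_s(2m,b,d)$. Its coefficients are parameters of the program. This yields an approximation $\tilde Z$ of $Z$. Also maintain $W=\|A\|_F^2$, at a cost of at most $bs\le\underline R_s(\ell,b,d)$ per block. If $W=0$, output zero.

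Otherwise put $\lambda=\eta/(2\alpha d+2)$ and $V=\tilde Z+\lambda W\Omega$, and output
$$B=\Big(\tfrac12(\Omega^TV+V^T\Omega)\Big)^{-1/2}V^T.$$
If $\tilde Z=Z$, then $B^TB$ is the approximation above for the matrix obtained by appending the rows of $\sqrt{\lambda W}I_d$ to $A$. With probability at least $0.9$, its error with respect to $A$ is then at most
$$\alpha(\Delta+d\lambda W)+\lambda W=\alpha\Delta+\eta W/2.$$

By homogeneity we may assume $W=1$. The exact matrices $V$ form a compact set on which $\Omega^TV\succeq\lambda\Omega^T\Omega\succ0$. So $B^TB$ is a uniformly continuous function of $V$ near this set. Given $\Omega$ and $\eta$, choose the approximating maps accurately enough that $B^TB$ changes by at most $\eta/2$ for every such input. Only the parameters depend on $\eta$. ■

Combining Theorems 8, 14 and 16 with Lemma 4 gives the following.

**Corollary 17** *Let $\alpha\ge1/k$, $2k\le s\le d$, $S\ge2c_0dk$, $b=\lceil S/s\rceil$ and $n\ge64b$. The optimal cost of a one-pass algebraic $(\alpha,k)$-sketching algorithm for $s$-sparse rows with $S$ registers is*
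$$\frac nb\,\underline R_s(k,b,d),$$
*up to a constant factor if $s=d$, and up to a factor $O(\log2k)$ in general.*

### 4.2. The Exponent of the Running Time

For dense rows, the upper bound needs none of the free operations of Definition 2.

**Theorem 18** *Fix $\gamma,\delta\ge1$, and let $2k\le d=\Theta(k^\delta)$.*

1. *For every $\alpha>0$, a one-pass algebraic $(\alpha,k)$-sketching algorithm for dense rows with $O(dk^\gamma)$ registers has cost $\Omega(nk^{\omega(1,\gamma,\delta)-\gamma})$, once $n$ exceeds a constant multiple of $k^\gamma$.*
2. *For $\alpha\ge1/k$ and every $\varepsilon>0$, a one-pass real-RAM algorithm with access to Gaussian random numbers computes an $(\alpha,k)$-cov-sketch with tolerance zero, with probability at least $0.9$. It uses $O(dk^\gamma)$ registers, including scratch space, and $O(nk^{\omega(1,\gamma,\delta)-\gamma+\varepsilon})+\mathrm{poly}(k)$ operations in total.*

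**Proof** For the first part, we may increase the number of registers so that $b=\Theta(k^\gamma)$. Then apply Theorem 8, Lemma 4 and Theorem 5.

For the second, run the tolerance-zero algorithm of Theorem 16 with blocks of $\lceil k^\gamma\rceil$ rows, storing $\Omega$ explicitly. Each block requires two products whose dimensions are $O(k)$, $O(k^\gamma)$ and $O(k^\delta)$ in some order. Each takes $O(k^{\omega(1,\gamma,\delta)+\varepsilon})$ operations and $O(k^{\gamma+\delta})$ space (Appendix A.3). The output takes $O(dk^2)$ further operations, using pivoted Cholesky factorization. ■

**Corollary 19** *For one-pass algebraic algorithms on dense rows, with constant $\alpha$ and $d\ge2k$, the following hold.*

1. *Let $d=\Theta(k)$. Time $O(ndk^\varepsilon)+\mathrm{poly}(k)$ is achievable with $O(dk)$ registers for every $\varepsilon>0$ if and only if $\omega=2$.*
2. *Let $d=\Theta(k^\delta)$. With $O(dk^\gamma)$ registers, the optimal exponent of $k$ in the time per entry strictly decreases with $\gamma$ as long as it is positive, and it tends to zero.*
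3. *Suppose $O(dk)$ registers always suffice for cost $O(\mathsf{nnz}(A)+nk^c)+f(d,k)$, where $c\ge1$ is a constant and $f$ is arbitrary. Then $\underline R(k,k,d)=O(kd)$ for all $d\ge2k^c$. In particular, $\omega(1,1,c)=c+1$.*

**Proof** By Theorem 18, the exponent per entry is the function $g(\gamma)$ of Theorem 5. For $\gamma=\delta=1$ it equals $\omega-2$, which gives the first statement. A convex function that tends to zero is strictly decreasing where it is positive, which gives the second.

For the third, apply Theorem 8 with $k\le b=O(k)$ and let $n\to\infty$. This gives $\underline R(k,k,d)=O(k(d+k^c))$. Theorem 5 then yields the exponent. ■

An algorithm that computes $A^TA$ exactly is a sketching algorithm with $k=\lfloor d/2\rfloor$. So accumulating a Gram matrix in one pass with $O(d^2)$ registers also costs $\Omega(d^{\omega-1})$ per row, however long the stream is. If $\omega>2$, memory far beyond the size of the answer gives a polynomial speedup.

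## 5. Conclusion

In the algebraic model, for $d\ge2k$ and $\alpha\ge1/k$, the cost per row of one-pass covariance sketching is that of a matrix product whose input fills the memory. This holds up to a constant factor for dense rows, and up to $O(\log2k)$ for $s$-sparse rows with $s\ge2k$. Any further improvement of the leading term at optimal space must therefore come from better products with $O(dk)$ nonzero entries.

Three questions remain. For sparse rows, our matching algorithm counts only multiplications. For $\alpha\ll1/k$, our upper and lower bounds differ. Finally, our proof does not apply to the word RAM with bounded integer inputs, the setting of Huang's reduction.

## Appendix A. Omitted Proofs

### A.1. Second derivatives

We prove Lemma 10. Put $\varepsilon_j=\sup_x\|e(x,z_j)\|$. Fix a coordinate $e_0$ of $e$, and a direction $u$ that is a standard basis vector or the sum of two distinct ones.

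For each $(x,z)$, consider $\varphi(t)=e_0(x+tu,z)$. Let $J_{x,z}$ be the set of $t$ such that $\varphi$ is defined and twice differentiable near $t$, and $|\varphi''(t)|>\nu/2$. These sets form a semialgebraic family. By Theorem 6, each has at most $N_0$ components, where $N_0$ is independent of $x$ and $z$.

If $[t,t+a]\subseteq J_{x,z_j}$, the mean value theorem for second differences gives
$$\frac\nu2\cdot\frac{a^2}4\le|\varphi(t)-2\varphi(t+a/2)+\varphi(t+a)|\le4\varepsilon_j.$$
So $J_{x,z_j}$ has measure at most $N_0\sqrt{32\varepsilon_j/\nu}$. By Fubini's theorem along lines parallel to $u$, the subset $\{x:0\in J_{x,z_j}\}$ of the unit cube has volume tending to zero.

Remove these sets for all of the finitely many choices of $e_0$ and $u$. Also remove the null set of points near which $e(\cdot,z_j)$ is not defined or not $C^2$. For large $j$, a set of positive volume remains. On it, all the chosen directional second derivatives are at most $\nu/2$ in absolute value. By polarization, the mixed partial derivatives are at most $3\nu/4$ in absolute value. ■

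### A.2. Exact SVD in the model

To diagonalize a symmetric $q\times q$ matrix $G$, solve $U^TU=I$ and $GU=U\Lambda$ with $\Lambda$ diagonal. For each eigenvalue of multiplicity $m$, also require a nonsingular $m\times m$ submatrix of its eigenvectors to be triangular. Branching selects the multiplicities and the submatrices. The added equations are linear, so the cost is $O(R(q,q,q))$.

To check the rank condition, write a vector in the kernel of the Jacobian as $(UX,\Lambda')$. The equations say that $X$ is skew-symmetric and $\Lambda X-X\Lambda=\Lambda'$. Hence $\Lambda'=0$, and $X$ is block diagonal with one block for each eigenvalue. The added equations make each block triangular, so $X=0$.

The reduced SVD of a $q\times d$ matrix with $q\le d$ now follows from its Gram matrix, at cost $O(R(q,q,d))$. ■

### A.3. Rectangular products in linear space

We recall the standard recursion. Write $\omega^*=\omega(1,\gamma,\delta)$. Choose a constant $q$ so large that
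$$r=R(q,\lceil q^\gamma\rceil,\lceil q^\delta\rceil)\le q^{\omega^*+\varepsilon}\quad\text{and}\quad2^{1+\gamma+\delta}\le q^\varepsilon.$$
Let $j$ be the largest integer with $(2q)^j\le k$. Cut the product into tiles of dimensions $q^j$, $\lceil q^\gamma\rceil^j$ and $\lceil q^\delta\rceil^j$. These are at most $k$, $k^\gamma$ and $k^\delta$ respectively. The number of tiles is $O(2^{j(1+\gamma+\delta)})=O(k^\varepsilon)$.

Compute each tile by $j$ levels of recursion on the rank-$r$ algorithm. Since $r$ is at least the size of each of the three base matrices, a tile takes $O((j+1)r^j)$ operations. If the recursive calls are made one at a time, the space needed decreases geometrically with the depth and sums to $O(k^{\gamma+\delta})$. The total time is $O(k^{\omega^*+3\varepsilon})$, and we rescale $\varepsilon$. Rank is invariant under permuting the three dimensions, so this applies to both products in Theorem 18. ■
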